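# The Gomory-Chvátal Closures of the Translates of a Nonrational Polytope Can Have Arbitrarily Many Facets

Claude

*Autonomous unpublished manuscript*

Dunkel and Schulz proved that finitely many cuts describe the Gomory-Chvátal closure of any polytope. For a rational polytope, one bound on their number serves all translates. We show that this uniformity fails for an explicit parallelepiped in $\mathbb R^3$ with data in $\mathbb Q(\sqrt2)$. In every dimension $n\ge3$, it fails for all large dilates of almost every linear image of any full-dimensional polytope. In the plane, by contrast, the diameter alone bounds the number of facets of the closure. For a family of four-dimensional parallelepipeds with rationally independent parameters, uniformity holds exactly when a designated pair of parameters is a counterexample to Littlewood's conjecture.

*Key words*: Gomory-Chvátal closure; nonrational polytopes; Diophantine approximation; Littlewood's conjecture

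*MSC subject classification*: Primary: 90C10; secondary: 11J13, 52B20

## 1. Introduction.

The Gomory-Chvátal (GC) closure $K'$ of a compact convex set $K$ is obtained by rounding down the right-hand sides of all valid inequalities with integral normal vectors. Schrijver [14] proved that the closure of a rational polyhedron is a polyhedron and raised the corresponding question for nonrational polytopes. Dunkel and Schulz [9] answered it affirmatively, and Dadush et al. [7] independently did so for all compact convex sets. Braun and Pokutta [3] later found a short proof, and Zhu [15] treated sums of a compact convex set and a closed convex cone.

Schrijver's argument gives more than finiteness. His list of normal vectors depends only on the constraint matrix, so the number of facets of the closure stays bounded when a rational polytope is moved around. Let us call a polytope $P$ *uniform* if the number of facets of $(P+t)'$ is bounded over all $t\in\mathbb R^n$. Can the theorem of Dunkel and Schulz be strengthened to say that every polytope is uniform? There are reasons to expect so. Translations modulo $\mathbb Z^n$ form a compact set. Moreover, sets of bounded diameter have only finitely many integer hulls, up to translation.

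We prove that the strengthening holds in the plane and in no higher dimension. The closure of a planar compact convex set of diameter $D$ has at most $40(D+1)^2$ facets (Theorem 5.1). For a fixed parallelepiped in $\mathbb R^3$, however, a translation by $\delta\le1/36$ along the first axis produces a closure with at least $\frac1{10}\ln(1/\delta)$ facets (Theorem 5.2). Failure is also typical: for $n\ge3$, almost every linear image of a full-dimensional polytope is nonuniform once it is dilated sufficiently (Theorem 5.3).

Yet some nonrational polytopes are uniform, and the dividing line is arithmetic. For $\alpha\in\mathbb R^k$ and $0<\beta<1$, consider the parallelepiped
$$P_{\alpha,\beta}:=\bigl\{(x_1,x_2,\tilde x)\in\mathbb R^{2+k}\ \big|\ \beta|x_1|+|x_2+\alpha\tilde x|\le1,\ \ \tilde x\in[0,\tfrac12]^k\bigr\}.$$
Suppose that $k\in\{1,2\}$ and that $1,\beta,\alpha_1,\dots,\alpha_k$ are linearly independent over $\mathbb Q$. Our main result (Theorem 5.4) is that $P_{\alpha,\beta}$ is uniform if and only if
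$$\inf_{q\in\mathbb Z,\ q\ge1}\ q\,\|q\alpha_1\|\cdots\|q\alpha_k\|>0,\tag{1}$$
where $\|\cdot\|$ is the distance to the nearest integer. For $k=1$, this says that the continued fraction of $\alpha$ has bounded partial quotients. For $k=2$, the assertion that (1) never holds is Littlewood's conjecture, which remains open. Thus, the conjecture is equivalent to a statement about the number of facets of GC closures in dimension four.

Earlier bounds on numbers of facets concern a different regime. Bockmayr and Eisenbrand [2] showed that, in fixed dimension, the closure of a rational polyhedron has a description of size polynomial in the encoding length. Rubin [13] and Bárány et al. [1] constructed integer hulls with many vertices, which requires the diameter to grow. We borrow from [1] the use of units in a real number field. Closest in spirit to our main result is the work of German [11], who characterized irrational lattices with positive norm minimum by the boundedness of determinants attached to their Klein polyhedra. A large determinant need not produce many facets of a closure, and we do not use his theorem.

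After fixing notation in §2, we outline the arguments in §3. Section 4 collects the tools, and §5 proves the four theorems.

## 2. Basics and notations.

We follow the notation of [9]. For a nonempty compact convex set $K\subseteq\mathbb R^n$, let $c_K:=\max\{cx\mid x\in K\}$. The GC cut with normal $c\in\mathbb Z^n$ is $cx\le\lfloor c_K\rfloor$, and $K'$ is the set of points that satisfy all GC cuts. We write $f(K)$ for the number of facets of $K'$ within its affine hull, with $f(K)=0$ if $K'$ has at most one point. Any linear description of $K'$ needs at least $f(K)$ inequalities. The closures in Theorems 5.2 and 5.4 have dimension at most two, whereas those constructed for Theorem 5.3 are full-dimensional.

The Euclidean norm of a vector and the length of an interval are denoted by $|\cdot|$. The fractional part of $\xi$ is $\{\xi\}$, and $[k]:=\{1,\dots,k\}$. The dual of a lattice $\Lambda$ is $\Lambda^*$.

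For comparison, we recall why rational polytopes are uniform. Let $P=\{x\mid Ax\le b\}$ with $A$ integral and $b$ real. For $c\in\mathbb Z^n$, choose $\lambda\ge0$ with $\lambda A=c$ and $\lambda b=c_P$. Since $\lfloor\lambda b\rfloor\ge\lfloor\lambda\rfloor\lfloor b\rfloor+\lfloor\{\lambda\}b\rfloor$, the cut with normal $c$ follows from those whose normals are the rows of $A$ and the integral vector $\{\lambda\}A$. These normals lie in a finite set that does not depend on $b$.

## 3. General proof idea.

A cut with a long normal vector can be tight only near the boundary of the polytope. This observation underlies the finite augmentation arguments in [6] and [9]. It suggests that many facets can appear only where the closure almost touches the boundary.

We therefore place an integer point, say the origin, just outside the polytope. Every integral $c$ that strictly separates the origin from the polytope yields the inequality $cx\le-1$, which is valid for the closure. Let $S$ be the set of these vectors. Facets of the closure near the origin correspond to those vertices of $\operatorname{conv}(S)$ that are exposed by a certain cone of directions. We count them in four steps.

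**Step 1:** *The plane.* Each edge of the closure comes from a nearby integer point in the way just described. One integer point accounts for at most four edges with long normals.

**Step 2:** *An explicit counterexample.* A thin third dimension adds a multiple of $\|q\sqrt2\|$ to the right-hand side of a planar inequality with normal $(u,q)$. The boundary of $\operatorname{conv}(S)$ then follows a hyperbola over many scales.

**Step 3:** *Typical polytopes.* We build one lattice for which $\operatorname{conv}(S)$ has many suitable vertices. Almost every lattice comes arbitrarily close to it when rescaled along an edge of the polytope. Such use of diagonal flows is familiar from Dani [8].

**Step 4:** *The Diophantine criterion.* If (1) fails, we find a long arithmetic progression of values of $q$ on which the added term is affine. Rounding along a random line then creates many vertices. If (1) holds, all relevant normals lie in a box comparable to a box without lattice points, and (1) bounds their number.

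## 4. Preliminaries.

**Theorem 4.1** ([9], [7]; see also [3]). *If $K$ is compact and convex, then $K'\subseteq K$, and $K'$ is described by finitely many GC cuts.*

The floor function is upper semicontinuous. Applying this to the finitely many cuts gives
$$K_\nu\to K\text{ in the Hausdorff metric}\quad\Longrightarrow\quad K_\nu'\subseteq K'\text{ for all large }\nu.\tag{2}$$

We use four classical facts. The first three are standard forms of theorems found in Cassels [4]. The last follows from Moore's ergodicity theorem [12].

- **Dirichlet.** For real $\xi$ and $T\ge1$, some integer $1\le q\le T$ satisfies $\|q\xi\|<1/T$.
- **Kronecker.** If $1,\xi_1,\dots,\xi_m$ are linearly independent over $\mathbb Q$ and $U\subseteq\mathbb R^m/\mathbb Z^m$ is open and nonempty, then every sufficiently long interval contains an integer $q$ with $q\xi\in U$.
- **Minkowski.** The product of the successive minima of a lattice in the maximum norm is at most its determinant.
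- **Moore.** Let $E_t:=\operatorname{diag}(t^{-1},\dots,t^{-1},t^{n-1})$. For Haar-almost every $g\in SL_n(\mathbb R)$ and every $T>0$, the set $\{E_tg^{\mathsf T}\mathbb Z^n\mid t\ge T\}$ is dense in the space of lattices of determinant one.

Our first lemma reduces certain closures to the plane. Fix $\alpha\in\mathbb R^k$. For a polygon $\Delta\subseteq\mathbb R^2$, a vector $s\in[0,\frac12]^k$, and $q\in\mathbb Z$, define
$$P(\Delta,s):=\{(x_1,x_2,\tilde x)\mid(x_1,x_2+\alpha\tilde x)\in\Delta,\ -s_i\le\tilde x_i\le\tfrac12-s_i\text{ for }i\in[k]\},$$
$$\psi_s(q):=\sum_{i=1}^k\min\bigl(s_i\{q\alpha_i\},\ (\tfrac12-s_i)\{-q\alpha_i\}\bigr).$$
Note that $0\le\psi_s(q)\le\sum_i\|q\alpha_i\|$, and that all sets $P(\Delta+v,s)$ are translates of $P(\Delta,0)$.

**Lemma 4.1.** *For $c=(u,q)\in\mathbb Z^2$, let $\varphi(c):=c_\Delta+\psi_s(q)$. Then $P(\Delta,s)'=Q\times\{0\}$, where*
$$Q=\{x\in\mathbb R^2\mid cx\le\lfloor\varphi(c)\rfloor\text{ for all }c\in\mathbb Z^2\}.$$
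*Finitely many of these inequalities describe $Q$, and $\Delta\cap\mathbb Z^2\subseteq Q\subseteq\Delta$.*

**Proof.** Rounding the bounds on $\tilde x$ gives $\tilde x=0$. For an integral normal $(u,q,p)$, write
$$ux_1+qx_2+p\tilde x=ux_1+q(x_2+\alpha\tilde x)+(p-q\alpha)\tilde x.$$
Its maximum over $P(\Delta,s)$ is
$$c_\Delta+\sum_i\max\bigl((\tfrac12-s_i)(p_i-q\alpha_i),\ -s_i(p_i-q\alpha_i)\bigr).$$
On the subspace $\tilde x=0$, the strongest cut with given $(u,q)$ is obtained by minimizing this expression over $p\in\mathbb Z^k$. The minimum is $\varphi(c)$. The remaining statements follow from Theorem 4.1 and the validity of cuts for integer points. □

The next lemma converts vertices of a set of normals into facets.

**Lemma 4.2.** *Let $\Delta\subseteq\mathbb R^n$ be a full-dimensional polytope with vertex $0$, and let $N$ be its normal cone at $0$. Let $Y$ be the cone generated by $-(\mathbb Z^n\cap\operatorname{int}\Delta)$. For $\varepsilon>0$, let $\varphi_\varepsilon\colon\mathbb Z^n\to\mathbb R$ be such that*
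$$Q_\varepsilon:=\{x\mid cx\le\lfloor\varphi_\varepsilon(c)\rfloor\text{ for all }c\in\mathbb Z^n\}$$
*is a polytope. Assume that*

(i) *$\varphi_\varepsilon(c)\ge c_{\Delta+v_\varepsilon}$ for all $c$, where $v_\varepsilon\to0$ as $\varepsilon\to0$;*

(ii) *for each $c\in N\cap\mathbb Z^n$, there is a number $\bar\varphi(c)$ with $\varphi_\varepsilon(c)=\varepsilon\bar\varphi(c)$ for all small $\varepsilon$.*

*Let $S:=\{c\in N\cap\mathbb Z^n\mid\bar\varphi(c)<0\}$. Suppose that each of $m\ge2$ distinct points of $S$ is the unique minimizer of $c\mapsto cy$ over $S$ for some $y\in\operatorname{int}Y$. Then $Q_\varepsilon$ is full-dimensional and has at least $m$ facets for all small $\varepsilon$.*

**Proof.** Let $c^*$ be the unique minimizer for $y$, and put $x:=-y/(c^*y)$. We show that $x\in Q_\varepsilon$ for small $\varepsilon$. Write $x=\tau p$ with $\tau>0$ and $p\in\operatorname{conv}(\mathbb Z^n\cap\operatorname{int}\Delta)$. Every interior integer point $z$ of $\Delta$ has $c^*z\le-1$. Since $c^*x=-1$, we get $\tau\le1$, and so $x\in\operatorname{int}\Delta$.

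For small $\varepsilon$, the set $\Delta+v_\varepsilon$ contains the interior integer points of $\Delta$, so $p\in Q_\varepsilon$. It also contains a ball of fixed radius $r$ around $x$. Hence, $cx\le\varphi_\varepsilon(c)-1$ whenever $|c|\ge1/r$. Consider one of the finitely many other vectors $c$. If $\varphi_\varepsilon(c)\ge0$, then
$$cx=\tau cp\le\tau\lfloor\varphi_\varepsilon(c)\rfloor\le\lfloor\varphi_\varepsilon(c)\rfloor.$$
For small $\varepsilon$, this covers all $c\notin S$, by (i) if $c\notin N$ and by (ii) otherwise. If $c\in S$, then $cx\le-1=\lfloor\varphi_\varepsilon(c)\rfloor$ for small $\varepsilon$. Thus, $x\in Q_\varepsilon$.

On $N$, the function $cy$ is bounded below by a positive multiple of $|c|$. Therefore, $c^*$ remains the unique minimizer under small changes of $y$. Using $n$ linearly independent choices of $y$, we find $n$ linearly independent points of $Q_\varepsilon$ at which the valid inequality $c^*x\le-1$ is tight. Doing so for all $m\ge2$ vectors proves the lemma. □

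The last two lemmas concern the lattice
$$\Lambda:=\{(q,\ p_1-q\alpha_1,\dots,p_k-q\alpha_k)\mid q,p_1,\dots,p_k\in\mathbb Z\},$$
whose coordinates we index by $0,\dots,k$. It has determinant one, and its dual consists of the vectors $(m_0+\sum_im_i\alpha_i,\ m_1,\dots,m_k)$ with $m_0,\dots,m_k\in\mathbb Z$.

**Lemma 4.3.** *Assume (1). For every $A\ge1$, there is a constant $B$ with the following property for all $s\in[0,\frac12]^k$, all $\tau>0$, and all intervals $I,I'$ with $0<|I'|\le A|I|<\infty$. If $\psi_s\ge\tau$ on $I\cap\mathbb Z$, then $\psi_s(q)<A\tau$ for at most $B$ integers $q\in I'$.*

**Proof.** Let $\kappa\in(0,1)$ be the infimum in (1). The $i$th summand of $\psi_s(q)$ is less than $\tau/k$ exactly if $p_i-q\alpha_i\in J_i$ for some integer $p_i$, where
$$J_i:=\Bigl(-\frac{\tau}{ks_i},\ \frac{\tau}{k(1/2-s_i)}\Bigr)$$
and division by zero gives $\infty$. Put $L_i:=\min(1,|J_i|)$ and $V:=|I|\prod_iL_i$. By assumption, some open box with side lengths $|I|,L_1,\dots,L_k$ misses $\Lambda$.

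Scale this box to a unit cube. The scaled lattice has determinant $1/V$; let $\lambda_1\le\dots\le\lambda_{k+1}$ be its successive minima in the maximum norm. A nonzero lattice vector of norm $\lambda$ satisfies $\lambda^{k+1}V\ge\kappa$ if $q\ne0$, and $\lambda\ge1$ if $q=0$. Hence, if $V\ge\kappa$, then $\lambda_1\ge(\kappa/V)^{1/(k+1)}$. Every point lies within $\frac12\sum_i\lambda_i$ of the lattice, so the empty cube forces $\lambda_{k+1}\ge1/(k+1)$. Minkowski's theorem now gives
$$V\le(k+1)^{k+1}\kappa^{-k},$$
which is also true if $V<\kappa$.

If $q\neq q'$ and $\psi_s(q),\psi_s(q')<A\tau$, then $\|(q-q')\alpha_i\|\le kAL_i$ for all $i$. Consequently, $|q-q'|\ge\kappa/((kA)^k\prod_iL_i)$. The interval $I'$ thus contains at most $1+A(kA)^kV/\kappa$ such integers. □

**Lemma 4.4.** *Let $k\in\{1,2\}$, let $1,\alpha_1,\dots,\alpha_k$ be linearly independent over $\mathbb Q$, and assume that (1) fails. For every $M>0$, there are $w\in\Lambda^*$ and $b,d\in\Lambda$ with $w_0,b_0,d_0>0$ and*
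$$wb=0,\qquad w_ib_i\le0\le w_id_i\ \text{ for }i\in[k],\qquad d_0\ge Mb_0(wd)^2.$$

**Proof.** Choose a primitive $b\in\Lambda$ with $b_0>0$ for which $\kappa:=b_0\prod_{i\in[k]}|b_i|>0$ is very small. Apply to $\Lambda$ the diagonal map that sends $b$ to $(1,-1,\dots,-1)$, and apply its inverse to $\Lambda^*$. This does not affect the required conditions. Now $\det\Lambda=1/\kappa$. By linear independence, every nonzero $w\in\Lambda^*$ has $w_0\ne0$.

The map $x\mapsto(x_0+x_i)_{i\in[k]}$ has kernel $\mathbb Rb$ and takes $\Lambda$ to a lattice $\Gamma\subseteq\mathbb R^k$ of determinant $1/\kappa$. Each point of $\Gamma$ has a lift to $\Lambda$ whose zeroth coordinate lies in any prescribed half-open unit interval. Each $(w_1,\dots,w_k)\in\Gamma^*$ gives a vector $w=(\sum_iw_i,w_1,\dots,w_k)\in\Lambda^*$ with $wb=0$.

If $k=1$, take $w=(\kappa,\kappa)$, and let $d$ be the lift of $1/\kappa$ with $d_0\in(1/\kappa-1,1/\kappa]$. Then $d_1\ge0$ and $wd=1$, and we are done for small $\kappa$.

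If $k=2$, take a reduced basis $g_1,g_2$ of $\Gamma$, with lengths $\mu_1\le\mu_2$ and an angle between $60^\circ$ and $120^\circ$. Then $\mu_2\ge\kappa^{-1/2}$ is large, and the dual basis satisfies $|g_i^*|\le2/\mu_i$. Every point of $\mathbb R^2$ lies within $\mu_2$ of $\Gamma$ and within $2/\mu_1$ of $\Gamma^*$.

*Case (a): $\mu_1\ge\mu_2^{2/3}$.* Choose $(w_1,w_2)\in\Gamma^*\cap[1/\mu_1,5/\mu_1]^2$. Let $d$ be a lift of a point of $\Gamma\cap[\mu_2,3\mu_2]^2$ with $d_0\in(\mu_2-1,\mu_2]$. Then $d_1,d_2\ge0$ and $wd\le30\mu_2/\mu_1\le30\mu_2^{1/3}$. Hence, $d_0/(b_0(wd)^2)\ge M$ for small $\kappa$.

*Case (b): $\mu_1<\mu_2^{2/3}$.* Let $w$ come from $\pm g_2^*$, with the sign chosen so that $w_0>0$. Its entries are at most $4/\mu_2$ in absolute value, and it takes the value $1$ on $\Lambda$. The lattice $\Lambda\cap w^\perp$ has a basis consisting of $b$ and a lift of $g_1$, with entries at most $\mu_1+1$ in absolute value. Thus, any point $x$ of the plane $wx=0$ or $wx=1$ can be rounded to a point of $\Lambda$ in the same plane so that each product $w_ix_i$ changes by at most $\xi:=4(\mu_1+1)/\mu_2$. Note that $\xi\to0$ as $\kappa\to0$.

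The set $J:=\{i\in[2]\mid w_i\ne0\}$ is nonempty because $w_0=w_1+w_2$. Obtain $d$ by rounding a point with $w_ix_i=1/(|J|+1)$ for $i\in J\cup\{0\}$. Obtain a new vector $b$ by rounding a point with $w_0x_0=2|J|\xi$ and $w_ix_i=-2\xi$ for $i\in J$. For small $\kappa$, the sign conditions hold, $wd=1$, and $d_0/b_0\ge(\frac13-\xi)/(5\xi)\ge M$. □

## 5. The main proofs.

### 5.1. Step 1.

We begin with the positive result, which shows that a counterexample needs three dimensions.

**Theorem 5.1.** *If $K\subseteq\mathbb R^2$ is compact and convex with diameter $D$, then $f(K)\le40(D+1)^2$.*

**Proof.** We may assume that $K'$ is two-dimensional. By Theorem 4.1, each edge lies on a line $cx=\lfloor c_K\rfloor$. We can take $c$ primitive, since dividing by a common factor only strengthens a cut.

**Claim 5.1.** *For each such edge, there is a point $z\in\mathbb Z^2$ within distance $D+1$ of $K$ with $cz=\lfloor c_K\rfloor+1$.*

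*Proof of Claim 5.1.* Let $x$ be a nonintegral point of the edge. Extend $c$ to a basis $c,d$ of $\mathbb Z^2$ with $d=\kappa c+e/|c|$, where $0\le\kappa<1$ and $e$ is a unit vector orthogonal to $c$. Then $\gamma:=\lceil dx\rceil-dx$ lies in $(0,1)$. The point $x\in K$ satisfies the cuts with normals $d$ and $c-d$, and $c_K-cx<1$. Therefore,
$$\gamma\le d_K-dx\le\kappa+D/|c|,\qquad 1-\gamma\le(c-d)_K-(c-d)x\le1-\kappa+D/|c|.$$
Hence, $|\gamma-\kappa|\le D/|c|$. Define $z\in\mathbb Z^2$ by $cz=cx+1$ and $dz=\lceil dx\rceil$. The component of $z-x$ along $e$ is $(\gamma-\kappa)|c|$, and its component along $c/|c|$ is $1/|c|\le1$. □

Assign one such point to each edge, and consider the edges assigned to a fixed $z$. After an integral translation, $z=0$. Their normals satisfy $c_K<0$, so they lie in an open half-plane, and their cuts read $cx\le-1$.

Let $c_1,c,c_2$ be three of these normals in angular order, with an angle of at most $\pi/2$ between $c_1$ and $c_2$. We show that $|c|\le D$. Let $\ell_1,\ell,\ell_2$ be the lines of the three edges, and let $I$ be the segment of $\ell$ between $\ell_1$ and $\ell_2$. It contains the edge $F:=K'\cap\ell$. It also lies in a triangle whose vertices are $\ell_1\cap\ell_2$ and one point from each of the other two edges. The angle of this triangle at $\ell_1\cap\ell_2$ is at least $\pi/2$, so $|I|\le D$.

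Among the integer points of $\operatorname{conv}(0,c_1,c)$ off the line $\mathbb Rc$, let $d$ be one closest to that line. Then $c,d$ is a basis of $\mathbb Z^2$, and $d=\lambda c_1+\mu c$ with $\lambda>0$, $\mu\ge0$, and $\lambda+\mu\le1$. In particular, $d_K<0$, so $dx\le-1$ on $F$. The integer point $y$ defined by $cy=dy=-1$ therefore satisfies
$$c_1x\le c_1y=-(1-\mu)/\lambda\le-1\qquad\text{for all }x\in F.$$
Thus, $y$ lies in $I$, weakly between $F$ and $\ell_1$. Likewise, $I$ contains an integer point weakly between $F$ and $\ell_2$. Distinct integer points of $\ell$ are at least $|c|$ apart, so $|c|\le D$.

Among any five vectors in a half-plane, three lie within a right angle. Hence, at most four edges with $|c|>D$ are assigned to $z$. There are at most $(3D+3)^2$ choices of $z$, and at most $(2D+1)^2$ normals with $|c|\le D$. The bound follows. □

### 5.2. Step 2.

One more dimension suffices to destroy the bound, even when the shape of the polytope is fixed.

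**Theorem 5.2.** *Let*
$$P:=\{x\in\mathbb R^3\mid-2\le x_2+\sqrt2x_3\le0,\ \ -2\le x_1+x_2+\sqrt2x_3\le0,\ \ |x_3|\le\tfrac14\}.$$
*Then $f(P-(\delta,0,0))\ge\frac1{10}\ln(1/\delta)$ for $0<\delta\le1/36$.*

**Proof.** Apply Lemma 4.1 with $\alpha=\sqrt2$, $s=\frac14$, and
$$\Delta=\{x\mid-2\le x_2\le0,\ -2-\delta\le x_1+x_2\le-\delta\}.$$
This polygon contains $(-1,0)$, $(0,-1)$, and $(-1,-1)$, so $Q$ is two-dimensional. Evaluating at the vertex $(-\delta,0)$ gives
$$\varphi(u,q)\ge-\delta u+\tfrac14\|q\sqrt2\|,\quad\text{with equality if }0\le u\le q.\tag{3}$$
Let $S:=\{c\in\mathbb Z^2\mid\varphi(c)<0\}$. Every $(u,q)\in S$ has $u,q\ge1$, because $(-1,0),(0,-1)\in\Delta$. Since $\|q\sqrt2\|>1/(4q)$ for $q\geq 1$, inequality (3) also gives $uq>1/(16\delta)$.

Let $\delta^{-1/2}<T<\delta^{-1}$, and put $y:=(\delta T,1/T)$. Dirichlet's theorem provides $1\le q\le T$ with $\|q\sqrt2\|<1/T$, and necessarily $q>T/4$. Then $u:=\lceil1/(4\delta T)\rceil\le q$, so $(u,q)\in S$ by (3). Consequently, $\mu:=\min_{c\in S}cy<3$. Every minimizer $(u,q)$ has $u<3/(\delta T)$ and $q<3T$, and hence
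$$T/48<q<3T.\tag{4}$$

We check that $x:=-y/\mu$ lies in $Q$. As $\mu\ge\delta T+1/T$, it is a convex combination of $0$, $(-1,0)$, and $(0,-1)$. It therefore satisfies all cuts with $\varphi(c)\ge0$. By the definition of $\mu$, it satisfies those with $-1\le\varphi(c)<0$. If $\varphi(c)<-1$, then $\delta u>1$, and $T>6$ gives
$$cx\le-\delta Tu/3\le-2\delta u<\varphi(c)-1.$$

For all but finitely many $T$, the minimizer $c$ is unique and does not change when $T$ is varied slightly. Then $cx\le-1$ defines an edge of $Q$. By (4), values of $T$ that differ by a factor of at least $144$ give different edges. Since $\ln144<5$, we can choose $\lceil\frac1{10}\ln(1/\delta)\rceil$ such values. □

By (2), each of these translates can be enlarged slightly to a rational parallelepiped without changing its closure. Hence, in $\mathbb R^3$ there is no bound in terms of the diameter even for rational polytopes with six facets.

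### 5.3. Step 3.

The preceding example has special rational structure. We now show that no such structure is needed.

**Theorem 5.3.** *Let $n\ge3$, and let $P\subseteq\mathbb R^n$ be a full-dimensional polytope. For Haar-almost every $g\in SL_n(\mathbb R)$, there is an $R_0$ such that $RgP$ is not uniform for any $R\ge R_0$.*

**Proof.** We may assume that $0$ is a vertex of $P$ and that an edge leaves it in direction $(0,\dots,0,-1)$. Write $c=(\bar c,c_n)$. The normal cone at $0$ has the form
$$N=\{c\mid c_n\ge0,\ \bar a_i\bar c+a_ic_n\ge0\text{ for all }i\},$$
with finitely many $i$. The cone $N_0:=\{\bar c\mid\bar a_i\bar c\ge0\text{ for all }i\}$ corresponds to a facet of $N$, so it is pointed and full-dimensional in $\mathbb R^{n-1}$.

Take $g$ as in Moore's theorem. We work in the coordinates of $P$, where the integer points form the lattice $g^{-1}\mathbb Z^n$ and the integral normals form the lattice $\Lambda_g:=g^{\mathsf T}\mathbb Z^n$. For every large $R$, the cone $Y$ of Lemma 4.2 for $\Delta=RP$ has an interior point $(p,y_n)$. Then $p\bar c>0$ on $N_0\setminus\{0\}$. Fix $R$ and an integer $m\ge2$.

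**Claim 5.2.** *There are a lattice $\Lambda_0$ of determinant one, a number $\vartheta>0$, and $m$ pairs $(c^j,p_j)$ with the following properties. The $c^j$ are distinct points of $\Lambda_0$ in the interior of*
$$W:=\{c\mid\bar c\in N_0,\ 0\le c_n\le\vartheta p\bar c\}.$$
*Moreover, $(p_j,y_n)\in\operatorname{int}Y$, and $c^j$ is the unique minimizer of $p_j\bar c$ over $(\Lambda_0\cap W)\setminus\{0\}$.*

*Proof of Claim 5.2.* Choose a two-dimensional subspace $\Pi$ that meets $\operatorname{int}N_0$. Write $\Pi\cap N_0=\operatorname{cone}(v_1,v_2)$ with $pv_1=pv_2=1$, and put
$$X(\xi,\eta):=(1+\eta-\xi)v_1+\xi v_2.$$
Choose $p'$ with $p'v_1=0$ and $p'v_2=1$. Let $\omega:=3+2\sqrt2$ and $p_j:=p+\omega^{-2j}p'$. Then $pX=1+\eta$ and $p_jX=1+\eta+\omega^{-2j}\xi$. Fix $m$ integers $j$ so large that $(p_j,y_n)\in\operatorname{int}Y$ and $p_j\bar c\ge\frac34p\bar c$ on $N_0$.

Let $L:=\{(a+b\sqrt2,a-b\sqrt2)\mid a,b\in\mathbb Z\}$. Its nonzero points in $\mathbb R_+^2$ satisfy $\xi\eta\ge1$. Among them, $(\omega^j,\omega^{-j})$ is therefore the unique minimizer of $\eta+\omega^{-2j}\xi$. Choose $\iota>0$ smaller than all the numbers $\omega^{-j}$, and consider the affine lattice $X(h(L-(\iota,\iota)))$. For small $h>0$, its points $\bar c^j:=X(h(\omega^j-\iota),h(\omega^{-j}-\iota))$ lie in $\operatorname{int}N_0$ and satisfy
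$$1<p\bar c^j\le p_j\bar c^j<3/2.$$
Each $\bar c^j$ uniquely minimizes $p_j\bar c$ among the points of this affine lattice with $\bar c\in N_0$ and $p\bar c\ge1$, because those conditions imply $\xi,\eta\ge0$.

Add long generators orthogonal to $\Pi$ and to each other, to obtain an affine lattice $\gamma+\Gamma$ of full rank in $\mathbb R^{n-1}$. If they are long enough, no new point falls in the bounded set $\{\bar c\in N_0\mid p\bar c\le2\}$. Put $\vartheta:=\frac12$ and
$$\Lambda_0:=\{(\bar c,\ l-p\bar c/2)\mid l\in\mathbb Z,\ \bar c\in l\gamma+\Gamma\}.$$
Such a point lies in $W$ exactly if $\bar c\in N_0$ and $l\le p\bar c\le2l$. For $l\le0$, only the origin qualifies. For $l\ge2$, we have $p_j\bar c\ge3/2$. Hence, the points $c^j$ with $l=1$ and $\bar c=\bar c^j$ are as required. Finally, rescale the last coordinate and $\vartheta$ to make the determinant one. □

There are $t_\nu\to\infty$ and matrices $G_\nu$ tending to the identity with $E_{t_\nu}\Lambda_g=G_\nu\Lambda_0$. For $t=t_\nu$, let $v:=(-\vartheta p/t,\ t^{n-1})$ and $S:=\{c\in\Lambda_g\cap N\mid cv<0\}$. The set $E_tS$ consists of the points $c\in G_\nu\Lambda_0$ with
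$$0\le c_n<\vartheta p\bar c,\qquad\bar a_i\bar c+t^{-n}a_ic_n\ge0\ \text{ for all }i.$$
Up to a positive factor, the objective $(p_j,y_n)$ becomes $p_j\bar c+t^{-n}y_nc_n$.

For large $\nu$, the point $G_\nu c^j$ belongs to $E_tS$. We claim that it is the unique minimizer of this objective. Otherwise, there is a sequence of competitors with no larger value. It is bounded, since normalizing an unbounded sequence would yield a nonzero point of $W$ with $p_j\bar c\le0$. Along a subsequence, the competitors thus equal $G_\nu c$ for a fixed $c\in\Lambda_0\setminus\{0,c^j\}$. Passing to the limit contradicts Claim 5.2.

Fix a large $\nu$, and apply Lemma 4.2 with $\varphi_\varepsilon(c)=c_{RP+\varepsilon v}$ and $\bar\varphi(c)=cv$. It follows that the closure of some translate of $RgP$ has at least $m$ facets. □

### 5.4. Step 4.

We turn to $P_{\alpha,\beta}=P(\Delta,0)$, where $\Delta:=\{x\in\mathbb R^2\mid\beta|x_1|+|x_2|\le1\}$. Throughout this subsection, $0<\beta<1$, and $1,\beta,\alpha_1,\dots,\alpha_k$ are linearly independent over $\mathbb Q$.

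For the lower bound, we choose $s$ near a corner of $[0,\frac12]^k$, in a direction supplied by Lemma 4.4. Up to scaling and a linear term, $\psi_s$ then agrees on a long range with an integer-valued function $\ell$. One level set of $\ell$ produces the facets.

**Lemma 5.1.** *If $k\in\{1,2\}$ and (1) fails, then $P_{\alpha,\beta}$ is not uniform.*

**Proof.** Fix an integer $m\ge4$. We construct a translate whose closure has at least $m/2$ facets. Take $w,b,d$ from Lemma 4.4 with $M:=8\cdot64^m/\beta$. For integers $q\ge1$, define
$$\ell(q):=\min\{wx\mid x\in\Lambda,\ x_0=q,\ w_ix_i\ge0\text{ for }i\in[k]\}=w_0q+\sum_{i=1}^k|w_i|\,\{-\operatorname{sgn}(w_i)q\alpha_i\}.$$
This is a positive integer. Subtracting $b$ from a minimizer shows that
$$\ell(q-b_0)\le\ell(q)\qquad\text{for }q>b_0.\tag{5}$$

*Choice of a level.* Let $\rho_j$ be the maximum of $q/\ell(q)$ over the finitely many $q$ with $\ell(q)\le j$, or $0$ if there are none. For $j_0:=\ell(d_0)\le wd$, we have $\rho_{j_0}\ge d_0/j_0\ge Mb_0j_0$. Since $\rho_0=0$, some $j\in[j_0]$ satisfies $\rho_j-\rho_{j-1}\ge Mb_0$. Then $a:=j\rho_j$ is the largest integer with $\ell(a)=j$.

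Put $T_r:=64^rjb_0$ for $r\in[m]$, and let $D:=2T_m$ and $H:=a-D$. From $a-j\rho_{j-1}\ge4D/\beta$, we obtain $H\ge j\rho_{j-1}$ and $\beta H\ge3D$. In particular,
$$\ell(q)<j\quad\Longrightarrow\quad q\le\ell(q)H/j.\tag{6}$$
Let $X:=\{q>H\mid\ell(q)=j\}\subseteq(H,a]$, and let $\chi(T)$ be the number of its elements in $(a-T,a]$. By (5) and (6), if $q\in X$ and $q-b_0>H$, then $q-b_0\in X$. Hence, $\chi(lT)\ge l\chi(T)$ whenever $l$ is a positive integer, $T$ is a positive multiple of $b_0$, and $lT\le D$. Since $a\in X$, this gives
$$\chi(T_r)\ge64\ \text{ for }r\in[m],\qquad\chi(T_{r+1})\ge32\chi(2T_r)\ \text{ for }r\in[m-1].\tag{7}$$

*Choice of a line.* Draw $\theta\in[2,3)$ and $\zeta\in[0,1)$ independently and uniformly, and put $\gamma:=(\beta+\theta)H+\zeta$. Let $h(q)\in(0,1]$ be congruent modulo $1$ to
$$\theta q-\gamma=\theta(q-H)-\zeta-\beta H.$$
For distinct integers $q,q'$, the map $(\theta,\zeta)\mapsto(h(q),h(q'))$ is a translate of a surjective endomorphism of the torus. The variables $h(q)$ are thus uniform and pairwise independent. Call $r\in[m]$ *good* if both of the following hold:

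- some $q\in X\cap(a-T_r,a]$ has $h(q)\le4/\chi(T_r)$;
- every $q\in X\cap(a-2T_r,a]$ has $h(q)>1/(4\chi(2T_r))$.

The number of witnesses for the first condition has mean $4$ and variance at most $4$. By Chebyshev's inequality, that condition fails with probability at most $1/4$. The union bound gives the same estimate for the second. We can therefore fix $\theta$ and $\zeta$ so that at least $m/2$ indices are good.

*Choice of the translate.* The rhombus $\Delta_0:=\Delta-(0,1)$ has vertex $0$, with normal cone $N=\{(u,q)\mid|u|\le\beta q\}$. Its interior contains $(\pm1,-1)$, so its cone $Y$ contains $\{y\mid y_2\ge|y_1|\}$. For small $\varepsilon>0$, put
$$v_\varepsilon:=\varepsilon\bigl((0,w_0)-\tfrac j\gamma(1,\theta)\bigr),\qquad s_i:=\begin{cases}\frac12-\varepsilon w_i&\text{if }w_i>0,\\ \varepsilon|w_i|&\text{if }w_i\le0.\end{cases}$$
For fixed $q\ge1$ and small $\varepsilon$, we have $\psi_s(q)=\varepsilon(\ell(q)-w_0q)$. Let $\varphi_\varepsilon$ be the function that Lemma 4.1 associates with $P(\Delta_0+v_\varepsilon,s)$. It satisfies (i) and (ii) of Lemma 4.2, with $\bar\varphi(0)=0$ and $\bar\varphi(u,q)=\ell(q)-j(u+\theta q)/\gamma$ for $q\geq1$. Thus,
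$$S=\{(u,q)\in\mathbb Z^2\mid q\ge1,\ |u|\le\beta q,\ u+\theta q>\gamma\ell(q)/j\}.$$

*Counting minimizers.* For a good index $r$, put $\lambda:=4/(T_r\chi(T_r))\le1/(4j)$, and consider the objective
$$F(u,q):=u+\theta q-\gamma+\lambda(a-q).$$
Its gradient $(1,\theta-\lambda)$ lies in $\operatorname{int}Y$. We examine the points of $S$ by level.

(a) No point of $S$ has $\ell(q)<j$, because (6) gives $u+\theta q\le(\beta+\theta)q\le\gamma\ell(q)/j$. The same estimate excludes $\ell(q)=j$ with $q\le H$.

(b) If $\ell(q)>j$, then $q\le u+\theta q$ implies
$$F(u,q)\ge(1-\lambda)(1+1/j)\gamma-\gamma\ge\gamma/(2j)\ge1.$$

(c) If $q\in X$, the least integer $u$ with $u+\theta q>\gamma$ is
$$u=\beta H+\zeta-\theta(q-H)+h(q).$$
It satisfies $0\le\beta H-3D\le u\le\beta H$. Hence, $(u,q)\in S$ and $F(u,q)=h(q)+\lambda(a-q)$.

By the first condition for a good index, the minimum of $F$ over $S$ is less than $8/\chi(T_r)<1$. Every minimizer is therefore one of the points in (c), and it has $a-q<2T_r$. The second condition now gives
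$$\frac1{4\chi(2T_r)}<h(q)<\frac8{\chi(T_r)}.$$
By (7), these intervals are disjoint for different $r$. A slight increase of $\lambda$ makes one of the minimizers unique. We obtain at least $m/2$ distinct unique minimizers, and Lemma 4.2 completes the proof. □

The converse holds for every $k$. Its proof applies the theorem of Dunkel and Schulz to a limiting translate, which confines the problem to the neighborhoods of finitely many integer points.

**Lemma 5.2.** *If (1) holds, then $P_{\alpha,\beta}$ is uniform.*

**Proof.** A translate has an empty closure if the range of some $\tilde x_i$ contains no integer. Every other translate is an integral translate of some $P(\Delta+v,s)$ with $v\in[0,1]^2$ and $s\in[0,\frac12]^k$. Suppose that the number of facets tends to infinity along a sequence $(v_\nu,s_\nu)$. We may assume that it converges to some $(v,s)$. Put $\Delta_\nu:=\Delta+v_\nu$, and let $\varphi_\nu,Q_\nu$ and $\varphi,Q$ be given by Lemma 4.1. By (2), $Q_\nu\subseteq Q$ for large $\nu$.

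**Claim 5.3.** *Each side of $\Delta+v$ meets $Q$ in at most one point, and that point is integral.*

*Proof of Claim 5.3.* The polygon $Q\subseteq\Delta+v$ is rational, and the sides have irrational slope. A nonempty intersection is therefore a rational vertex $z$ of $Q$. Let $a=(\pm\beta,\pm1)$ be the outer normal of the side, and let $l\geq1$ be an integer with $lz\in\mathbb Z^2$.

If $z\notin\mathbb Z^2$, choose $c^\circ\in\mathbb Z^2$ with $c^\circ z\notin\mathbb Z$. Kronecker's theorem for $\beta,l\alpha_1,\dots,l\alpha_k$ yields vectors $c=(u,q)\equiv c^\circ\pmod l$ for which $c-|q|a$ and all $\|q\alpha_i\|$ are arbitrarily small. Then $\varphi(c)-cz$ is arbitrarily small, while $cz$ has a fixed nonzero fractional part. Hence, $\lfloor\varphi(c)\rfloor<cz$ for some $c$, a contradiction. □

*Localization.* Let $Z$ be the finite set of these contact points. For each edge of $Q_\nu$, choose a relative interior point $x$ and a vector $c=(u,q)$ whose cut defines the edge. Then $cx=\lfloor\varphi_\nu(c)\rfloor>c_{\Delta_\nu}-1$, so $x$ is within $1/|c|$ of the boundary of $\Delta_\nu$.

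Choose $\rho>0$ such that, for each $z\in Z$, the defining inequalities of $\Delta+v$ that are strict at $z$ remain strict on the closed ball of radius $2\rho$ around $z$. The points of $Q$ at distance at least $\rho$ from $Z$ form a compact subset of $\operatorname{int}(\Delta+v)$. Edges with $x$ in this set have bounded $|c|$, so their number is bounded. After passing to a subsequence and making an integral translation, we may assume that $0\in Z$ and that the number of edges with $|x|<\rho$ tends to infinity. From now on, we consider only these edges and large $\nu$.

Let $a_i$ denote the one or two outer normals $(\pm\beta,\pm1)$ of the sides through $0$. Within distance $2\rho$ of $0$, the set $\Delta_\nu$ is described by inequalities $a_ix\le o_i$, where $o_i=(a_i)_{\Delta_\nu}\to0$. Since $Q$ is a polygon, Claim 5.3 gives a constant $r\in(0,\frac14]$ with
$$a_ix'\le-4r|x'|\qquad\text{for all }x'\in Q\text{ and all }i.\tag{8}$$

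*The right-hand side.* As $a_i(2x)\le a_ix\le o_i$, we have $2x\in\Delta_\nu$. Hence, the integer $cx$ satisfies $cx=\lfloor\varphi_\nu(c)\rfloor\ge2cx$, that is, $cx\le0$. At most two edges lie on lines through $0$, and we discard them. For the others, $\varphi_\nu(c)<0$. It follows that $0\notin\Delta_\nu$, so $\delta:=\max_i(-o_i)$ is positive and tends to $0$.

Let $S:=\{c'\in\mathbb Z^2\mid\varphi_\nu(c')<0\}$, and let $c^0$ be a shortest vector of $S$, of length $H$. We claim that $\delta H\to0$. Fix $\eta>0$, and take $i$ with $o_i=-\delta$. By Kronecker's theorem, for large $\nu$ there is an integer $q'\in[\eta/\delta,2\eta/\delta]$ for which $\|q'\beta\|$ and all $\|q'\alpha_j\|$ are below any tolerance fixed in advance. For a small enough tolerance, the integer vector $c'$ nearest to $q'a_i$ has $\varphi_\nu(c')\le-q'\delta+\eta/2<0$. Thus, $H\le|c'|\le4\eta/\delta$, which proves the claim.

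Since $c^0x\le-1$, we have $|x|\ge1/H$, and hence $2r|x|\ge\delta$ for large $\nu$. By (8) and $|a_i|\le2$, the set $\Delta_\nu$ contains both $x/2$ and the ball of radius $r|x|$ around $x$. The first inclusion gives $cx\ge\lfloor cx/2\rfloor$, which forces $cx=-1$.

Put $y:=-x/|x|$. All $c'\in S$ satisfy $c'x\le-1$. Equality implies $c'=c$, because $x$ lies in the relative interior of an edge. Therefore, $c$ is the unique minimizer of $c'\mapsto c'y$ over $S$.

*Location of the normals.* Let $\sigma(c'):=-c'_{\Delta_\nu}$ for $c'\in\mathbb R^2$. This function is positively homogeneous and superadditive. The open convex cone $W:=\{c'\mid\sigma(c')>0\}$ contains $S$; let $\omega\le\pi$ be its opening angle. The ball around $x$ shows that $c'y\ge r|c'|$ on $W$. From $cy\le c^0y\le H$, we obtain $|c|\le H/r$.

Write $c=(|c|/H)c^0+e$, where $|e|\le\omega|c|\le\omega H/r$. Using $cy\le c^0y$ again gives $r(|c|-H)\le|e|$. Consequently,
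$$|c-c^0|\le2\omega H/r^2.\tag{9}$$
Since the number of edges tends to infinity, so does $\omega H$.

*Counting the normals.* Let $c^1$ maximize $\sigma$ over the disc of radius $H/2$ around $0$, and put $\tau:=\sigma(c^1)>0$. Each of our normals satisfies
$$\psi_{s_\nu}(q)<\sigma(c)\le2\tau/r.\tag{10}$$
The set $\{c'\in W\mid|c'|<H/2\}$ contains an open disc of radius $(H/4)\sin(\omega/2)$, and hence an axis-parallel square of side $\omega H/10\ge1$. Translate this square by $c^1$. All its points then have norm less than $H$ and satisfy $\sigma\ge\tau$.

Let $I$ be the projection of the translated square onto the second axis. Each integer $q'\in I$ is the second coordinate of an integer point $c'$ of the square. This point is too short to belong to $S$, so $\psi_{s_\nu}(q')\ge\sigma(c')\ge\tau$.

By (9), (10), and Lemma 4.3 with $A=40/r^2$, our normals have boundedly many second coordinates. At most two share a second coordinate, since the middle one of three collinear points cannot be a unique minimizer. The number of edges is therefore bounded, a contradiction. □

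Together, Lemmas 5.1 and 5.2 prove the main result.

**Theorem 5.4.** *Let $k\in\{1,2\}$ and $0<\beta<1$, and let $1,\beta,\alpha_1,\dots,\alpha_k$ be linearly independent over $\mathbb Q$. Then*
$$\sup_{t\in\mathbb R^{k+2}}f(P_{\alpha,\beta}+t)<\infty\quad\Longleftrightarrow\quad\inf_{q\in\mathbb Z,\ q\ge1}\ q\prod_{i=1}^k\|q\alpha_i\|>0.$$

**Corollary 5.1.** *Littlewood's conjecture holds if and only if none of the four-dimensional parallelepipeds in Theorem 5.4 is uniform.*

**Proof.** If $1,\alpha_1,\alpha_2$ are linearly independent over $\mathbb Q$, then a suitable $\beta$ exists and Theorem 5.4 applies. It remains to note that (1) fails for dependent pairs. This is clear if some $\alpha_i$ is rational. Otherwise, $l\alpha_2\in\mathbb Z\alpha_1+\mathbb Z$ for some integer $l\ge1$. Dirichlet's theorem gives infinitely many $q$ with $\|q\alpha_1\|<1/q$, and the product in (1) at $lq$ is then $O(1/q)$. □

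For example, take $\beta=1/\sqrt5$. In dimension three, $P_{\alpha,\beta}$ is uniform for $\alpha=\sqrt2$, but not for Euler's number $\alpha=e$, whose partial quotients are unbounded. In dimension four, it is not uniform for $\alpha=(2^{1/3},4^{1/3})$, because (1) fails for pairs from a common cubic field (Cassels and Swinnerton-Dyer [5]). Einsiedler et al. [10] proved that the pairs satisfying (1) form a set of Hausdorff dimension zero. Hence, the same is true of the pairs $\alpha$ that yield a uniform parallelepiped in Theorem 5.4.
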